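\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A Short Proof of Acceleration for Nonconvex Low Rank Optimization}
\author{Claude}
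\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low rank problems are often solved in the factored form $\min_{\U}g(\U)=f(\U\U^T)$. For restricted $\mu$-strongly convex and $L$-smooth $f$, Li and Lin proved that an accelerated gradient method with alternating constraint converges locally at a linear rate governed by $\sqrt{L/\mu}$. Their proof shows that the constraint makes $g$ locally strongly convex. We give a short, self-contained proof that needs no convexity of $g$. The one convexity inequality used by Nesterov's method holds for $g$ up to a fourth order error, and this error does not accumulate. We obtain their theorem with the same algorithm, parameters and rate, from a larger initial neighborhood. The same argument shows that the restarted method is accelerated with no constraint at all.
\end{abstract}

\section{Introduction}

Many estimation tasks in machine learning and signal processing lead to the problem
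\begin{equation}\label{convex}
\min_{\X\in\mathbb{R}^{n\times n}}f(\X),\quad s.t.\quad \X\succeq0,
\end{equation}
with a minimizer $\X^*$ whose rank $r$ is much smaller than $n$. Following Burer and Monteiro \cite{BM}, one can avoid $n\times n$ variables by solving
\begin{equation}\label{factored}
\min_{\U\in\mathbb{R}^{n\times r}}g(\U)=f(\U\U^T).
\end{equation}
Since $g(\U\R)=g(\U)$ for every orthogonal $\R$, the function $g$ is in general not convex in any neighborhood of a minimizer. The theory of Nesterov's acceleration \cite{Nesterov} therefore does not apply directly. Li and Lin \cite[Theorem 4]{LL} nevertheless established an accelerated local rate for problem (\ref{factored}). The purpose of this paper is to prove that theorem in a simpler way.

\subsection{Related Work}

Bhojanapalli et al.\ \cite{BKS} proved local linear convergence of gradient descent on (\ref{factored}), with complexity proportional to $L/\mu$. To reach $\sqrt{L/\mu}$, Li and Lin \cite{LL} remove the orthogonal symmetry by requiring an $r\times r$ block of $\U$ to be positive definite. They show that $g$ is locally strongly convex on this set, using a perturbation theorem for the polar factor \cite{RCLi} and an inequality of Tu et al.\ \cite{Tu}, and then invoke the convex analysis in \cite{Tseng}. Zhou et al.\ \cite{ZCG} accelerate a different method, again by confining the iterates to a convex set. Local convexity can also be recovered on a quotient manifold \cite{LG} or by adding a regularizer in the analysis \cite{CX}.

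A second line of work studies momentum near a manifold of minimizers of a general function \cite{GW,KW,FY}. In particular, Feng and Yuan \cite{FY} obtain the optimal asymptotic rate of Nesterov's method for $C^2$ functions with a local Polyak--{\L}ojasiewicz inequality, in a sufficiently small neighborhood. These results concern unconstrained methods. The theorem of \cite{LL} concerns a constrained method, gives an explicit neighborhood and assumes no second derivative.

We use several known ideas. The potential function in Lemma \ref{inner} is the standard one \cite{Tseng}, and restarting under quadratic growth is classical, see \cite{NNG}. Additive errors in accelerated methods are studied by Devolder et al.\ \cite{DGN}. Drusvyatskiy and Paquette \cite{DP} use the weak convexity of a convex function composed with a smooth map to analyze accelerated methods. Lemma \ref{growth} is known up to constants from \cite{Tu} and \cite[Lemmas 2 and 11]{LL}, and Lemma \ref{smooth} is a variant of \cite[Theorem 2 and Corollary 3]{LL}. We include short direct proofs of both.

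\subsection{Our Contributions}

\begin{enumerate}
\item We show that, within distance $\rho$ of a minimizer, the convexity inequality needed for acceleration holds once the optimal value is raised by $L^2\rho^4/(2\mu)$ (Lemma \ref{key}). This is the new ingredient. It involves no constraint and no singular value.
\item We deduce the main theorem of \cite{LL}, with its constants and a larger initial neighborhood (Theorem \ref{main}). Only textbook facts are used without proof.
\item The same lemmas give an accelerated rate for the restarted method without the constraint (Theorem \ref{free}). This answers, for the version with restart, the second question in the conclusions of \cite{LL}.
\end{enumerate}

\subsection{Notations and Assumptions}

We write $\ip{\U}{\V}=\tr(\U^T\V)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ and $\sigma_r(\cdot)$ for the Frobenius norm, the spectral norm and the $r$-th singular value. The notation $\A\succeq\B$ includes the symmetry of both matrices. For a set $S$ of $r$ row indices, $\U_S$ is the corresponding $r\times r$ block of $\U$. Let
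\[
\mathcal{X}^*=\{\U^*\in\mathbb{R}^{n\times r}:\U^*{\U^*}^T=\X^*\},\qquad g^*=f(\X^*),\qquad \G^*=\nabla f(\X^*),
\]
and let $\dist(\U,\mathcal{X}^*)$ be the Frobenius distance from $\U$ to $\mathcal{X}^*$. The numbers
\[
a=\|\U^*\|_2,\qquad \sigma=\sigma_r(\U^*),\qquad L_g=38La^2+2\|\G^*\|_2
\]
and $\sigma_r(\U^*_S)$ are the same for all $\U^*\in\mathcal{X}^*$.

\subsubsection{Assumptions}

Our assumptions are those of \cite{LL}. The function $f$ is convex and differentiable. For all positive semidefinite $\X,\Y$ of rank at most $r$, the matrix $\nabla f(\X)$ is symmetric and
\begin{gather}
\frac{\mu}{2}\|\Y-\X\|_F^2\leq f(\Y)-f(\X)-\ip{\nabla f(\X)}{\Y-\X}\leq\frac{L}{2}\|\Y-\X\|_F^2,\label{rsc}\\
\|\nabla f(\Y)-\nabla f(\X)\|_F\leq L\|\Y-\X\|_F,\label{lip}
\end{gather}
where $0<\mu\leq L$. Thus $\nabla g(\U)=2\nabla f(\U\U^T)\U$.

\subsubsection{Optimality conditions}

Since $\X^*$ solves (\ref{convex}), we have
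\begin{equation}\label{opt}
\ip{\G^*}{\X-\X^*}\geq0\quad\text{for all }\X\succeq0.
\end{equation}
In particular, $\ip{\G^*}{\D\D^T}\geq0$ for every $\D\in\mathbb{R}^{n\times r}$. Each $\U^*\in\mathcal{X}^*$ minimizes $g$, so $\G^*\U^*=0$.

\section{The Approximately Convex Curvature}

Let $\V,\W\in\mathbb{R}^{n\times r}$, $\D=\W-\V$ and $\G=\nabla f(\V\V^T)$. From $\W\W^T-\V\V^T=\D\V^T+\V\D^T+\D\D^T$ we get
\begin{equation}\label{expand}
\ip{\G}{\W\W^T-\V\V^T}=\ip{\nabla g(\V)}{\D}+\ip{\G}{\D\D^T}.
\end{equation}
Only the last term can destroy convexity. Its negative part is at most linear in the residual $\|\V\V^T-\X^*\|_F$. On the other hand, comparing $\V$ with a minimizer in (\ref{rsc}) gains the square of the same residual. So we can eliminate the residual by completing the square.

\begin{lemma}\label{key}
Let $\U$ and $\Z$ be within Frobenius distance $\rho$ of $\U^*\in\mathcal{X}^*$, and let $\V=(1-\theta)\U+\theta\Z$ with $\theta\in[0,1]$. Then
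\[
g(\V)+\theta\ip{\nabla g(\V)}{\U^*-\Z}\leq(1-\theta)g(\U)+\theta\left(g^*+\frac{L^2\rho^4}{2\mu}\right).
\]
\end{lemma}
\begin{proof}
Let $\xi=\|\V\V^T-\X^*\|_F$. By (\ref{opt}) and (\ref{lip}), $\ip{\G}{\D\D^T}\geq\ip{\G-\G^*}{\D\D^T}\geq-L\xi\|\D\|_F^2$ for every $\D$. Hence (\ref{rsc}) and (\ref{expand}) give
\begin{align*}
g(\U)&\geq g(\V)+\ip{\nabla g(\V)}{\U-\V}-L\xi\|\U-\V\|_F^2,\\
g^*&\geq g(\V)+\ip{\nabla g(\V)}{\U^*-\V}-L\xi\|\U^*-\V\|_F^2+\frac{\mu}{2}\xi^2.
\end{align*}
We add these with weights $1-\theta$ and $\theta$. The weighted mean of $\U-\V$ and $\U^*-\V$ is $\theta(\U^*-\Z)$, and so
\[
(1-\theta)\|\U-\V\|_F^2+\theta\|\U^*-\V\|_F^2=\theta^2\|\U^*-\Z\|_F^2+\theta(1-\theta)\|\U-\U^*\|_F^2\leq\theta\rho^2.
\]
Therefore
\[
(1-\theta)g(\U)+\theta g^*\geq g(\V)+\theta\ip{\nabla g(\V)}{\U^*-\Z}+\theta\left(\frac{\mu}{2}\xi^2-L\rho^2\xi\right),
\]
and the last bracket is at least $-L^2\rho^4/(2\mu)$.
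\end{proof}

A convex function satisfies the same inequality without the term $L^2\rho^4/(2\mu)$. Because this term carries the weight $\theta$, it only shifts the optimal value, and it will not add up along the iterations.

\subsection{Smoothness of Function $g(\U)$}

\begin{lemma}\label{smooth}
Let $\U^*\in\mathcal{X}^*$ and $\|\V-\U^*\|_F\leq a$. Then $\|\nabla g(\V)\|_F\leq L_ga$, and whenever $\|\W-\V\|_F\leq a$,
\[
g(\W)\leq g(\V)+\ip{\nabla g(\V)}{\W-\V}+\frac{L_g}{2}\|\W-\V\|_F^2.
\]
\end{lemma}
\begin{proof}
We have $\|\V\|_2\leq2a$ and $\|\W\|_2\leq3a$. With $\D=\W-\V$, the identity $\W\W^T-\V\V^T=\W\D^T+\D\V^T$ gives $\|\W\W^T-\V\V^T\|_F\leq5a\|\D\|_F$. In the same way $\|\V\V^T-\X^*\|_F\leq3a^2$, so $\|\G-\G^*\|_F\leq3La^2$. Since $\G^*\U^*=0$,
\[
\|\nabla g(\V)\|_F=2\|(\G-\G^*)\V+\G^*(\V-\U^*)\|_F\leq\left(12La^2+2\|\G^*\|_2\right)a\leq L_ga.
\]
By (\ref{rsc}) and (\ref{expand}),
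\[
g(\W)-g(\V)-\ip{\nabla g(\V)}{\D}\leq\left(\|\G^*\|_2+3La^2+\frac{25}{2}La^2\right)\|\D\|_F^2\leq\frac{L_g}{2}\|\D\|_F^2.\qedhere
\]
\end{proof}

\subsection{Quadratic Growth of Function $g(\U)$}

The next lemma converts function values into distances. It holds globally.

\begin{lemma}\label{growth}
For every $\U\in\mathbb{R}^{n\times r}$,
\begin{equation}\label{growth1}
g(\U)-g^*\geq\frac{\mu\sigma^2}{4}\dist(\U,\mathcal{X}^*)^2.
\end{equation}
If $\U_S\succeq0$, and $\U^*\in\mathcal{X}^*$ satisfies $\U^*_S\succeq s\I$ with $s>0$, then
\begin{equation}\label{growth2}
g(\U)-g^*\geq\frac{\mu\sigma^2s^2}{36a^2}\|\U-\U^*\|_F^2.
\end{equation}
\end{lemma}
\begin{proof}
Given $\U^*\in\mathcal{X}^*$, take an SVD ${\U^*}^T\U=\A\Sigma\B^T$ and put $\R=\A\B^T$ and $\W=\U^*\R\in\mathcal{X}^*$. Then $\W^T\U=\B\Sigma\B^T\succeq0$. Let $\M=\U+\W$ and $\D=\U-\W$. The matrix $\M^T\D=\U^T\U-\W^T\W$ is symmetric, and $\M^T\M\succeq\W^T\W\succeq\sigma^2\I$. Hence
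\[
4\|\U\U^T-\X^*\|_F^2=\|\M\D^T+\D\M^T\|_F^2=2\|\M\D^T\|_F^2+2\|\M^T\D\|_F^2\geq2\sigma^2\|\D\|_F^2.
\]
By (\ref{rsc}) and (\ref{opt}),
\begin{equation}\label{growth3}
g(\U)-g^*\geq\frac{\mu}{2}\|\U\U^T-\X^*\|_F^2\geq\frac{\mu\sigma^2}{4}\|\D\|_F^2,
\end{equation}
which proves (\ref{growth1}).

For (\ref{growth2}), note that $\D_S=\U_S-\U^*_S\R$, that $\U_S$ and $\U^*_S$ are symmetric, and that the symmetric part of $\I-\R$ is $\frac12(\I-\R)(\I-\R)^T$. So
\[
\ip{\D_S}{\I-\R}=\ip{\U_S}{\I-\R}+\ip{\U^*_S}{\I-\R^T}=\frac12\ip{\U_S+\U^*_S}{(\I-\R)(\I-\R)^T}\geq\frac{s}{2}\|\I-\R\|_F^2.
\]
The Cauchy--Schwarz inequality gives $\|\I-\R\|_F\leq2\|\D\|_F/s$. As $s\leq a$, we obtain $\|\U-\U^*\|_F\leq\|\D\|_F+a\|\I-\R\|_F\leq3a\|\D\|_F/s$. Now use (\ref{growth3}).
\end{proof}

\section{Accelerated Gradient Method with Alternating Constraint}\label{method}

We recall Algorithm 1 of \cite{LL}, with its step size $\eta=1/L_g$. The \emph{inner loop} on a closed convex set $\Omega$ starts from $\Z^0=\U^0\in\Omega$ and $\theta_0=1$. For $k=0,\dots,K$ it computes
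\begin{align}
\V^k&=(1-\theta_k)\U^k+\theta_k\Z^k,\label{Vstep}\\
\Z^{k+1}&=\argmin_{\Z\in\Omega}\ \ip{\nabla g(\V^k)}{\Z}+\frac{\theta_kL_g}{2}\|\Z-\Z^k\|_F^2,\label{Zstep}\\
\U^{k+1}&=(1-\theta_k)\U^k+\theta_k\Z^{k+1},\label{Ustep}
\end{align}
and the positive root $\theta_{k+1}$ of $(1-\theta_{k+1})/\theta_{k+1}^2=1/\theta_k^2$. Since $1/\theta_{k+1}=\frac12+\sqrt{\frac14+1/\theta_k^2}$, each step increases $1/\theta_k$ by an amount between $\frac12$ and $1$. Thus $\theta_k\in(0,1]$ and
\begin{equation}\label{theta}
\frac{k+1}{2}\leq\frac{1}{\theta_k}\leq k+1.
\end{equation}

The \emph{outer loop} uses two disjoint index sets $S^1,S^2$ of size $r$ for which $\U^*_{S^1}$ and $\U^*_{S^2}$ are invertible. Put
\[
s=\min\{\sigma_r(\U^*_{S^1}),\sigma_r(\U^*_{S^2})\},\qquad\tau=\frac{\sigma s}{a},\qquad\Omega_S=\{\U\in\mathbb{R}^{n\times r}:\U_S\succeq\epsilon\I\},
\]
where $0<\epsilon\leq0.99s$. Note that $\tau\leq s\leq\sigma\leq a$. Let $(S,S')=(S^2,S^1)$ for even $t$ and $(S,S')=(S^1,S^2)$ for odd $t$. Outer iteration $t=0,1,\dots$ runs the inner loop on $\Omega_S$ from $\U^{t,0}$ and obtains $\U^{t,K+1}$. It then takes a polar decomposition $\U^{t,K+1}_{S'}=\bH\Q$, with $\bH\succeq0$ and $\Q$ orthogonal, and sets $\U^{t+1,0}=\U^{t,K+1}\Q^T$. All we need about this last step is
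\begin{equation}\label{switch}
g(\U^{t+1,0})=g(\U^{t,K+1}),\qquad\U^{t+1,0}_{S'}\succeq0.
\end{equation}

Rotating any element of $\mathcal{X}^*$ in the same way, with $S$ in place of $S'$, yields $\U^{t,*}\in\mathcal{X}^*$ with $\U^{t,*}_S\succeq s\I$. By (\ref{growth2}), it is the only point of $\Omega_S\cap\mathcal{X}^*$.

\section{Accelerated Convergence Rate Analysis}

We begin with the inner loop, where the shape of $\Omega$ plays no role.

\begin{lemma}\label{inner}
Let $0<\lambda\leq a$ and $\frac{28}{\lambda}\sqrt{L_g/\mu}\leq K+1\leq\frac{30}{\lambda}\sqrt{L_g/\mu}$. Let $\Omega$ be any closed convex set containing $\U^0$ and a point $\U^*\in\mathcal{X}^*$ with $d:=\|\U^0-\U^*\|_F\leq\frac{\mu\lambda}{100L}$. Then
\[
g(\U^{K+1})-g^*\leq\frac{\mu\lambda^2}{324}d^2.
\]
\end{lemma}
\begin{proof}
Let $\mathcal{B}$ be the closed Frobenius ball of radius $\rho=\sqrt2d\leq a$ around $\U^*$, and put
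\[
\delta=\frac{L^2\rho^4}{2\mu}\leq\frac{\mu\lambda^2d^2}{5000},\qquad h_k=g(\U^k)-g^*-\delta,\qquad z_k=\|\Z^k-\U^*\|_F^2.
\]

Step 1: one iteration. Suppose that $\U^k,\Z^k\in\mathcal{B}$, so that $\V^k\in\mathcal{B}$. The point $\Z^{k+1}$ is the projection of $\Z^k-\nabla g(\V^k)/(\theta_kL_g)$ onto $\Omega$, and $\Z^k\in\Omega$. Projections are nonexpansive, so Lemma \ref{smooth} gives
\[
\|\U^{k+1}-\V^k\|_F=\theta_k\|\Z^{k+1}-\Z^k\|_F\leq\|\nabla g(\V^k)\|_F/L_g\leq a.
\]
We now use, in this order, Lemma \ref{smooth}, the $\theta_kL_g$-strong convexity of the objective minimized in (\ref{Zstep}), and Lemma \ref{key}:
\begin{align*}
g(\U^{k+1})&\leq g(\V^k)+\theta_k\ip{\nabla g(\V^k)}{\Z^{k+1}-\Z^k}+\frac{L_g\theta_k^2}{2}\|\Z^{k+1}-\Z^k\|_F^2\\
&\leq g(\V^k)+\theta_k\ip{\nabla g(\V^k)}{\U^*-\Z^k}+\frac{L_g\theta_k^2}{2}(z_k-z_{k+1})\\
&\leq(1-\theta_k)g(\U^k)+\theta_k(g^*+\delta)+\frac{L_g\theta_k^2}{2}(z_k-z_{k+1}).
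\end{align*}
Equivalently,
\begin{equation}\label{onestep}
\frac{h_{k+1}}{\theta_k^2}+\frac{L_g}{2}z_{k+1}\leq\frac{1-\theta_k}{\theta_k^2}h_k+\frac{L_g}{2}z_k.
\end{equation}

Step 2: induction. Let $k\leq K$ and suppose that $\U^j,\Z^j\in\mathcal{B}$ for all $j\leq k$, which is true for $k=0$. Since $\theta_0=1$ and $(1-\theta_j)/\theta_j^2=1/\theta_{j-1}^2$ for $j\geq1$, the inequalities (\ref{onestep}) telescope to
\begin{equation}\label{potential}
\frac{h_{k+1}}{\theta_k^2}+\frac{L_g}{2}z_{k+1}\leq\frac{L_g}{2}d^2.
\end{equation}
From $h_{k+1}\geq-\delta$ and (\ref{theta}),
\[
z_{k+1}\leq d^2+\frac{2\delta(K+1)^2}{L_g}\leq\left(1+\frac{2\cdot30^2}{5000}\right)d^2\leq\rho^2.
\]
So $\Z^{k+1}\in\mathcal{B}$, and $\U^{k+1}\in\mathcal{B}$ by (\ref{Ustep}). Thus (\ref{potential}) holds for all $k\leq K$. Taking $k=K$ and using (\ref{theta}), we find
\[
g(\U^{K+1})-g^*\leq\delta+\frac{2L_gd^2}{(K+1)^2}\leq\left(\frac{1}{5000}+\frac{2}{28^2}\right)\mu\lambda^2d^2\leq\frac{\mu\lambda^2}{324}d^2.\qedhere
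\]
\end{proof}

Lemmas \ref{growth} and \ref{inner} now give the main theorem.

\begin{theorem}\label{main}
Run the method of Section \ref{method} with $0<\epsilon\leq0.99s$ and $\frac{28}{\tau}\sqrt{L_g/\mu}\leq K+1\leq\frac{30}{\tau}\sqrt{L_g/\mu}$. Let $\U^*\in\Omega_{S^2}\cap\mathcal{X}^*$, and let $\U^{0,0}\in\Omega_{S^2}$ satisfy $\|\U^{0,0}-\U^*\|_F\leq\frac{\mu\tau}{100L}$. Put $\mu_g=\frac{\mu\tau^2}{25}=\frac{\mu\sigma^2s^2}{25a^2}$. Then, for all $t\geq0$,
\begin{align*}
\|\U^{t+1,0}-\U^{t+1,*}\|_F&\leq\left(1-\frac16\sqrt{\frac{\mu_g}{L_g}}\right)^{(t+1)(K+1)}\|\U^{0,0}-\U^*\|_F,\\
g(\U^{t+1,0})-g(\U^*)&\leq\mu_g\left(1-\frac16\sqrt{\frac{\mu_g}{L_g}}\right)^{2(t+1)(K+1)}\|\U^{0,0}-\U^*\|_F^2.
\end{align*}
\end{theorem}
\begin{proof}
Let $d_t=\|\U^{t,0}-\U^{t,*}\|_F$. Suppose that $\U^{t,0}\in\Omega_S$ and $d_t\leq\frac{\mu\tau}{100L}$, which is true for $t=0$. By (\ref{switch}), we can combine (\ref{growth2}) for $S'$ with Lemma \ref{inner} for $\lambda=\tau$:
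\begin{equation}\label{outer}
\frac{\mu\tau^2}{36}d_{t+1}^2\leq g(\U^{t+1,0})-g^*\leq\frac{\mu\tau^2}{324}d_t^2.
\end{equation}
Hence $d_{t+1}\leq d_t/3$. In particular $d_{t+1}\leq0.01s$, so $\U^{t+1,0}_{S'}\succeq\U^{t+1,*}_{S'}-0.01s\I\succeq\epsilon\I$. Thus $\U^{t+1,0}\in\Omega_{S'}$ and the induction continues. For all $t$, we obtain
\[
d_{t+1}\leq3^{-(t+1)}d_0,\qquad g(\U^{t+1,0})-g^*\leq\frac{\mu\tau^2}{36}9^{-(t+1)}d_0^2\leq\mu_g9^{-(t+1)}d_0^2.
\]
Finally, let $x=6\sqrt{L_g/\mu_g}=\frac{30}{\tau}\sqrt{L_g/\mu}$. Then $x\geq K+1$, and $x\geq6$ because $\mu_g\leq L_g$. Since $(1-1/x)^x$ is increasing for $x>1$, we have $(1-1/x)^{K+1}\geq(1-1/x)^x\geq(5/6)^6>1/3$. Both bounds follow.
\end{proof}

\subsection{Comparison to the Original Theorem and Proof}

Theorem \ref{main} contains \cite[Theorem 4]{LL}. The constants $L_g$ and $\mu_g$, the step size and the condition on $\epsilon$ are identical. Li and Lin take $K+1=\frac{28}{\tau}\sqrt{L_g/\mu}$. Our range contains this number and its ceiling, because $\frac{1}{\tau}\sqrt{L_g/\mu}\geq1$. Their bound on the function value has the prefactor $L_g$, while ours has $\mu_g\leq L_g$.

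Their initial radius is $C=\mu\sigma^2\sigma_r^2(\U^*_S)/(100La^3)$. They use a single $C$ for both index sets \cite[Lemmas 4 and 5]{LL}, so we read it, as their proof requires, as the smaller of its values at $S^1$ and $S^2$. That is,
\[
C=\frac{\mu\sigma^2s^2}{100La^3}=\frac{\sigma s}{a^2}\cdot\frac{\mu\tau}{100L}.
\]
Our radius is larger by the factor $a^2/(\sigma s)\geq1$.

The original proof goes through twelve auxiliary statements, three of them quoted from other papers, and it also quotes the one-step analysis of \cite{Tseng}. The four lemmas above are proved in full. Three parts of the original argument are no longer needed.
\begin{enumerate}
\item \emph{Local strong convexity on $\Omega_S$} \cite[Theorem 1]{LL}. It requires the polar perturbation theorem, the inequality of \cite{Tu}, and control of the singular values of the inner iterates and their blocks. Lemma \ref{key} replaces it by completing a square.
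\item \emph{The spectral analysis of the projection} \cite[Corollary 3]{LL}. The estimates of $\|\Z^{k+1}\|_2$ and $\|\U^{k+1}\|_2$ through the eigenvalue formula for the projection are replaced by its nonexpansiveness.
\item \emph{The perturbation analysis of the change of constraint} \cite[Lemma 5]{LL}. The rotation preserves $g$ and Lemma \ref{growth} is global, so the single line (\ref{outer}) suffices. It gives the factor $1/3$ per outer iteration, where that lemma has $1/4$, and this is enough for the stated rate.
\end{enumerate}

\section{Minimizing (\ref{factored}) without the Constraint}

Lemma \ref{inner} allows $\Omega=\mathbb{R}^{n\times r}$. Then (\ref{Vstep})--(\ref{Ustep}) is Nesterov's classical method, and the index sets disappear from both the rate and the radius.

\begin{theorem}\label{free}
Run the inner loop with $\Omega=\mathbb{R}^{n\times r}$ and $K+1=\lceil\frac{28}{\sigma}\sqrt{L_g/\mu}\rceil$, and restart it from $\U^{t+1,0}=\U^{t,K+1}$. If $\dist(\U^{0,0},\mathcal{X}^*)\leq\frac{\mu\sigma}{100L}$, then for all $t\geq0$,
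\[
\dist(\U^{t,0},\mathcal{X}^*)\leq9^{-t}\dist(\U^{0,0},\mathcal{X}^*).
\]
\end{theorem}
\begin{proof}
Let $d_t=\dist(\U^{t,0},\mathcal{X}^*)$ and suppose that $d_t\leq\frac{\mu\sigma}{100L}$. Apply Lemma \ref{inner} with $\lambda=\sigma$ and with $\U^*$ a point of $\mathcal{X}^*$ nearest to $\U^{t,0}$. Together with (\ref{growth1}), it gives $\frac{\mu\sigma^2}{4}d_{t+1}^2\leq\frac{\mu\sigma^2}{324}d_t^2$. So $d_{t+1}\leq d_t/9$, and the claim follows by induction.
\end{proof}

Thus $O\big(\sqrt{L_g/(\mu\sigma^2)}\log\frac1\varepsilon\big)$ gradient evaluations reduce the distance by a factor $\varepsilon$. The corresponding bound for gradient descent is $O\big(\frac{L_g}{\mu\sigma^2}\log\frac1\varepsilon\big)$ \cite{BKS}. The additional factor $a/s$ in the complexity given by Theorem \ref{main}, which causes the dependence on $n$ in \cite{LL}, is absent.

\section{Conclusions}

We have proved the local acceleration theorem of Li and Lin without showing that the factored objective is convex on any set. During one inner loop, nonconvexity acts as a fourth order shift of the optimal value, which is smaller than the second order accuracy that the loop has to reach. Local acceleration therefore does not depend on the constraint. Our argument does rely on restarting, since the induction in Lemma \ref{inner} needs an upper bound on $K$. It does not address the method without restart, or the separate result of \cite{LL} on global convergence to critical points.

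\end{document}
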